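\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{times,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\eps{\varepsilon}
\def\P{{Pr}}
\def\D{{\cal D}}
\newcommand{\pf}{\medskip\noindent{\sc Proof. }}
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}
\title{The Limits of Link Scheduling on Long Paths with Heavy-Tailed Packets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When packets with heavy-tailed sizes are stored and forwarded along $N$ FIFO links, delays grow much faster than $N$. We determine how much of this growth is unavoidable. Consider evenly spaced packets with i.i.d.\ Pareto sizes of index $1<\alpha<2$, on links of equal capacity at a fixed load below one. Among all non-preemptive schedulers whose delay tail tends to zero, the best delay bound with violation probability $\eps$ is of order $N\eps^{-1/\alpha}+\eps^{-1/(\alpha-1)}$. On a path without cross traffic, every workconserving scheduler needs at least order $N^{\alpha/(\alpha-1)}\eps^{-1/(\alpha-1)}$ for small $\eps$. We characterize, up to constant factors, all power-like delay tails that can be achieved for this source. It follows that one scheduler can be order-optimal for all $\eps$ at once if and only if $\alpha(\alpha-1)^2\le1$. Linear growth extends to all flows in a network of any topology, given reserved rates and i.i.d.\ packet sizes within each flow. Arrival times may be arbitrary, for example self-similar, and their burstiness adds a single-node delay. The schedulers use a common clock, leave links idle, and reorder packets of different sizes.
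\end{abstract}

\section{Introduction}

Heavy-tailed sizes of files and messages have been part of traffic modeling since the measurement studies of the 1990s \cite{Crovella}. Their effect on a single link is well understood. If sizes satisfy $\P(X>x)\sim x^{-\alpha}$ with $1<\alpha<2$, the FIFO delay has a tail of order $w^{-(\alpha-1)}$ \cite{Cohen}. As long as transmissions cannot be interrupted, a different order of service does not remove this heavy tail \cite{Anantharam,Borst}. A path of $N$ links is harder to analyze, because a packet has the same size at each of them \cite{Boxma}.\footnote{By a packet we mean any unit of data that is stored and forwarded as a whole.}

Liebeherr, Burchard, and Ciucu \cite{LBC} developed a network calculus that covers this setting. For a Pareto source they bounded the quantiles of the end-to-end delay by $O(N^{\frac{\alpha+1}{\alpha-1}}(\log N)^{\frac1{\alpha-1}})$, and compared this with the lower bound $\Omega(N^{\frac\alpha{\alpha-1}})$ for FIFO links from \cite{BLC}. Both exponents exceed two. These results leave open whether the growth is a property of the traffic or of the way it is scheduled. There are two reasons to suspect the traffic. First, a large packet is slow on every link, and later packets collect behind it. Second, even a packet that may overtake all others must wait at each link for the transmission in progress, and a sum of $N$ independent residual transmission times is of order $N^{\frac1{\alpha-1}}$.

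This paper optimizes the delay over all non-preemptive schedulers. We first show that the FIFO lower bound for a Pareto source on a path without cross traffic holds for every workconserving scheduler. We then show that both effects can be removed if links may idle and packets may be reordered. The smallest achievable $\eps$-quantile of the delay is of order
\begin{equation}\label{eq:intro1}
N\eps^{-1/\alpha}+\eps^{-1/(\alpha-1)}\,,
\end{equation}
where we exclude schedulers whose delay tail does not tend to zero. The first term is the packet's own transmission time, and the second is the waiting time at {\em one} link.

Our main result describes the entire delay distribution of the Pareto source. Let $f$ be a function that decays like a power, in a sense made precise below. We prove that a delay tail of order at most $f$ is achievable if and only if, up to constant factors,
\begin{equation}\label{eq:intro2}
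f(x)\ge x^{-(\alpha-1)}\qquad\mbox{and}\qquad f\Bigl(\frac{Nx}{f(x)}\Bigr)\ge x^{-\alpha}\qquad(x\ge1)\,.
\end{equation}
Necessity holds even for schedulers that know the future, and sufficiency is shown with explicit causal schedulers. The second condition couples the delay distribution at two distant points, and it produces a threshold. One scheduler can attain Eq.~(\ref{eq:intro1}) for all $\eps$ simultaneously exactly when $\alpha(\alpha-1)^2\le 1$, that is, when $\alpha\le1.7548\ldots$

The upper bounds rest on a calendar, common to all links, that makes long transmissions occur at the same time throughout the network. A packet then pays for non-preemption once, regardless of the length of its route. The construction applies to any topology with links of equal capacity and a reserved rate for each flow. Packet sizes must be i.i.d.\ within a flow, but arrival times are unrestricted, and may follow the heavy-tailed self-similar envelopes of \cite{LBC}. The bounds are non-asymptotic. Their constants depend on the load and have not been optimized.

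Earlier work on scheduling in networks mostly avoids long non-preemptive transmissions. With Poisson arrivals and preemptive processor sharing, linear growth of mean delays is classical \cite{Kelly}. For packets of equal size, delays linear in the route length are possible in any topology \cite{LMR,Andrews}, while the corresponding statement for job shops with unequal operation lengths is false \cite{Feige}. The bounds for fair queueing in \cite{PG} charge a maximum packet size at each hop, and are void for Pareto packets. The comparison of schedulers on long paths in \cite{GLB} and the sharp tandem bounds in \cite{CM} concern light tails. Scheduling under heavy tails has been studied for single-hop networks \cite{MMT} and, recently, for one station with several servers \cite{Li}. We are not aware of an earlier determination of the best achievable delay on a long path with heavy-tailed packets.

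Our construction borrows three ideas. Forwarding in frames goes back to stop-and-go queueing \cite{Golestani}. Measuring a flow against a dedicated reference link is standard for rate-based schedulers \cite{Zhang,PG}. Making disturbances coincide is a known engineering rule for server clusters \cite{Dean}.

The paper proceeds as follows. Section~\ref{sec:model} describes the model. Section~\ref{sec:lower} derives lower bounds. In Section~\ref{sec:upper} we construct the schedulers and prove the characterization in Eq.~(\ref{eq:intro2}). Section~\ref{sec:scaling} derives the scaling laws and the threshold, and Section~\ref{sec:conclusion} concludes.

\section{Networks with Heavy-Tailed Packets}\label{sec:model}

We consider a finite, initially empty network of links with unit capacity and unlimited buffers. Each flow follows a fixed route that uses no link twice. The topology may contain cycles. The $i$-th packet of a flow arrives at time $a_i$, where $0\le a_1\le a_2\le\ldots$, and has size $X_i$. It occupies each link of its route for an uninterrupted interval of length $X_i$, and reaches the next link at the end of this interval. A link transmits one packet at a time. The end-to-end delay of the packet is denoted by $W_i$.

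Throughout, $1<\alpha<2$ and
\[
\beta=\alpha-1\in(0,1)\,.
\]
We make two assumptions, with constants $L\ge1$ and $\delta>0$ common to all flows.
\begin{itemize}
\item Within each flow, the sizes are i.i.d., with $X_i\ge1$ and $\P(X_i>x)\le Lx^{-\alpha}$.
\item Each flow has a reserved rate $g>0$, and the reserved rates on each link add up to at most $1-5\delta$.
\end{itemize}
Arrival times may depend on the sizes and on the other flows in any way. The traffic is independent of any random numbers drawn by the scheduler.

To measure the burstiness of a flow, we feed it into a fictitious FIFO link of rate $g$, called its {\em reference link}. Packet $i$ starts there at time $b_i$ and waits for $V_i$, where $b_1=a_1$ and
\[
b_i=\max\{a_i,\ b_{i-1}+X_{i-1}/g\}\,,\qquad V_i=b_i-a_i\,.
\]
Since sizes are at least one, we have
\begin{equation}\label{eq:spacing}
b_{i-m}\le b_i-m/g\le b_i-m\,.
\end{equation}

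A {\em Pareto source} is the flow used in the examples of \cite{LBC}, with $a_i=i/\lambda$ and $\P(X_i>x)=x^{-\alpha}$ for $x\ge1$. We require that its load $\rho=\lambda\alpha/\beta$ is less than $g$. Without cross traffic, this can be arranged for every $\rho<1$. For this source, $V_i$ is stochastically smaller than the stationary waiting time of a stable GI/G/1 queue, whose tail is asymptotic to a multiple of $w^{-\beta}$ \cite{Cohen}. Therefore,
\begin{equation}\label{eq:cohen}
\P(V_i>w)\lesssim w^{-\beta}\,.
\end{equation}
The symbols $\lesssim$ and $\gtrsim$ hide positive constants that may depend on fixed parameters such as $\alpha,L,\delta,g$, and $\lambda$. They never depend on the route length $N$, the topology, or the variables $i,w,x,\eps$. We write $\asymp$ if both inequalities hold.

A {\em scheduler} is any, possibly randomized, choice of transmission times that obeys the above rules. It is {\em workconserving} if no link idles while a packet waits there. We describe the delays of a flow by
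\[
F(w)=\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\P(W_i>w)\,,\qquad
w_{net}(\eps)=\inf\{w\mid F(w)\le\eps\}\,,
\]
and call the scheduler {\em proper} for the flow if $F(w)\to0$ as $w\to\infty$. Lower bounds are stated for $F$. Unless noted otherwise, they allow the scheduler to know all future arrivals. Upper bounds hold for each individual packet. They use {\em causal} schedulers, which learn of a packet and its size when it arrives.

\section{Lower Bounds on Delays}\label{sec:lower}

\subsection{Workconserving Schedulers}

It may seem that priority for small packets lets them pass a large one. However, while a large packet is in transmission, the next link runs empty. A workconserving link must then start the large packet the moment it arrives, and the packets behind it never get a chance.

\begin{theorem}{\sc Workconserving Schedulers. }\label{th:wc}
Consider a flow on a path of $N$ links, and let $w\ge1$.
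\begin{enumerate}
\item[(a)] Suppose that the flow is a Pareto source and that there is no cross traffic. If the scheduler is workconserving, or if it delivers packets in their order of arrival, then
$F(w)\gtrsim\min\{1,N^\alpha w^{-\beta}\}$.
\item[(b)] Suppose that the flow sends packets of unit size at times $i/\lambda$. Let each link carry its own independent Poisson cross flow of rate $\lambda_c>0$ with Pareto sizes, where $\rho=\lambda+\lambda_c\alpha/\beta<1$. If the scheduler is causal and workconserving, then
$F(w)\gtrsim\min\{1,Nw^{-\beta}\}$.
\end{enumerate}
\end{theorem}

\pf (a) Set $\rho'=(1+\rho)/2$ and fix $x\ge1$. Let $G_i$ be the event that $X_i>x$ and, for all $1\le m<i$,
\begin{equation}\label{eq:good}
\sum_{j=1}^mX_{i-j}\le\frac{\rho'm}\lambda\,,\qquad
X_{i-m}\le\max\Bigl\{x,\frac{(1-\rho')m}{\lambda N}\Bigr\}\,.
\end{equation}
We claim that on $G_i$, packet $i$ never waits under a workconserving scheduler.

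Suppose that it first waits at link $n$, which it reaches at time $t_{n+1}=a_i+(n-1)X_i$. Since no two packets reach a link simultaneously, link $n$ is busy just before $t_{n+1}$. For $\ell=n,\ldots,1$, let $t_\ell<t_{\ell+1}$ be the start of the busy period of link $\ell$ that is in progress just before $t_{\ell+1}$. This is well defined, because for $\ell\ge2$ the busy period is started by a packet $J_\ell$ that leaves link $\ell-1$ at time $t_\ell$. Let $S_\ell$ be the set of packets transmitted, at least in part, on link $\ell$ during $[t_\ell,t_{\ell+1})$.

By downward induction on $\ell$, packet $i$ reaches link $\ell$ no earlier than $t_{\ell+1}$. Indeed, if this holds for link $\ell+1$, then $J_{\ell+1}$ precedes packet $i$ on link $\ell$, where packet $i$ does not wait. Packets with larger indices are behind packet $i$. Hence all packets in the sets $S_\ell$ have indices below $i$, and $t_1=a_{i-m}$ for some $m\ge1$.

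Link $\ell$ is empty just before $t_\ell$. A packet that reaches it before $t_\ell$ therefore reaches link $\ell+1$ before $t_{\ell+1}$, and so on, and belongs to none of $S_\ell,\ldots,S_n$. This has two consequences. The sets contain only packets from $i-m,\ldots,i-1$, and the sets $S_1\setminus\{J_2\},\ldots,S_{n-1}\setminus\{J_n\},S_n$ are disjoint. Adding up transmission times and using Eq.~(\ref{eq:good}) gives
\[
\frac m\lambda+(n-1)X_i=t_{n+1}-t_1\le\sum_{j=1}^mX_{i-j}+\sum_{\ell=2}^nX_{J_\ell}
<\frac m\lambda+(n-1)x\,.
\]
This contradicts $X_i>x$ and proves the claim.

Under either hypothesis on the scheduler, no later packet departs before packet $i$ on the event $G_i$. Thus $G_i$ implies $W_j>Nx/2$ whenever $0\le j-i\le\lambda Nx/2$. For fixed $j$, these events $G_i$ are disjoint, by the second condition in Eq.~(\ref{eq:good}).

It remains to estimate $\P(G_i)$. By the maximal inequality for averages of i.i.d.\ nonnegative variables, the first condition in Eq.~(\ref{eq:good}) fails for some $m$ with probability at most $\rho/\rho'<1$. By the union bound, the second fails with probability at most
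\[
\frac{\lambda N}{1-\rho'}E[X;X>x]=\frac{\rho Nx^{-\beta}}{1-\rho'}\,.
\]
Both conditions are independent of $X_i$. For a suitable constant $C$ and all $x\ge CN^{1/\beta}$ we obtain $\P(G_i)\gtrsim x^{-\alpha}$, and hence $F(Nx/2)\gtrsim Nx^{-\beta}$. This is the assertion for $w\ge CN^{\alpha/\beta}/2$. Smaller values of $w$ follow by monotonicity.

(b) By monotonicity, we may assume that $\lambda w$ is an integer. Let $Z_i$ count the cross packets larger than $2w$ that arrive anywhere on the path during $[a_i-w,a_i)$, and let $Z_i'$ count those that find their link empty. Almost surely, such a packet starts at once, so $Z_i'>0$ implies $W_i>w$.

For $a_i\ge w$, the variable $Z_i$ is Poisson with mean $\mu=N\lambda_cw(2w)^{-\alpha}$. Since the scheduler is causal, $E[Z_i']$ equals $\lambda_c(2w)^{-\alpha}$ times the expected total idle time of the links in the window. The windows cover each point in time equally often, and each link has an expected idle time of at least $(1-\rho)t$ in $[0,t]$. The long-run average of $E[Z_i']$ is therefore at least $(1-\rho)\mu$. Lemma~\ref{lm:tech}.1 in the appendix yields $F(w)\ge(1-\rho)^2\mu/(1+\mu)$.
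\epf

\subsection{Arbitrary Schedulers}

A long transmission on any link of a route delays all packets that enter the route shortly after it starts. The only way to limit the damage is to run long transmissions simultaneously. This requires large packets to wait for each other. The next theorem quantifies the conflict.

\begin{theorem}{\sc Lower Bound for All Schedulers. }\label{th:lower}
Consider a Pareto source on a route of $N$ links, with any cross traffic and any scheduler. Let $x\ge1/\lambda$ and $p=(2x)^{-\alpha}$. If $F(d)\le p/2$, then
\begin{equation}\label{eq:lower}
F(x)\gtrsim x^{-\beta}\Bigl(1+\frac N{1+dp}\Bigr)\,.
\end{equation}
\end{theorem}

\pf Since $W_i\ge1$, we have $d\ge1$. After increasing $d$ by a bounded factor, $m=\lambda d$ is an integer. Call packet $i$ {\em prompt} if $X_i>2x$ and $W_i\le d$. The expected fraction of prompt packets among the first $n$ has a lower limit of at least $p-F(d)\ge p/2$.

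Suppose that a prompt packet $i$ starts a transmission at time $s$. A packet of the flow that enters the network during $(s,s+x]$ cannot use this link until after $s+2x$, so its delay exceeds $x$. There are at least $\lfloor\lambda x\rfloor\ge\lambda x/2$ such packets, and their indices lie in $(i,i+m]$. Transmissions that do not overlap in time delay disjoint sets of packets in this way. Applying this to the transmissions on the first link gives $F(x)\ge\lambda xp/4$.

The $N$ transmissions of a single packet do not overlap either. Divide the packets into consecutive blocks of $m$. Let $Z_u$ and $Z_u'$ be the numbers of packets in block $u$ that are larger than $2x$ and that are prompt, respectively. If $Z_u'>0$, then blocks $u$ and $u+1$ together contain at least $N\lambda x/2$ packets with delay above $x$. Since $Z_u$ is binomial with mean $mp$, Lemma~\ref{lm:tech}.1 gives
\[
2mF(x)\ge\frac{N\lambda x}2\cdot\frac{mp}{4(1+mp)}\,.
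\]
The two estimates together prove Eq.~(\ref{eq:lower}).
\epf

For a proper scheduler, a suitable $d$ exists for every $x$. Since also $W_i\ge NX_i$, every proper scheduler satisfies
\begin{equation}\label{eq:ideal}
F(w)\ge\min\{1,(N/w)^\alpha\}\qquad\mbox{and}\qquad F(w)\gtrsim w^{-\beta}\qquad(w\ge1)\,.
\end{equation}

\section{Scheduling with a Common Calendar}\label{sec:upper}

We sort packets by size. Fix $x_0=2^{k_0}$, where $k_0\ge1$ is an integer to be chosen. Packets with $X_i\le x_0$ are {\em small}. For $k>k_0$, packets with $2^{k-1}<X_i\le2^k$ form {\em class $k$}. A packet belongs to class $k$ with probability at most
\[
p_k=L\,2^{-(k-1)\alpha}\,.
\]
All sums over $k$ are restricted to $k>k_0$.

\subsection{The Calendar}

The calendar is a sequence of slots that is the same at all links. Each type of slot has a length and a period, whose ratio is its {\em share}.
\begin{itemize}
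\item Slots for small packets have period $P_0=x_0/\delta$ and length $(1-4\delta)P_0$.
\item Slots for class $k$ have length $2^k$ and period $P_k=2^k/\phi_k$. The shares $\phi_k$ are design parameters with
\begin{equation}\label{eq:shares}
\phi_k\ge2^{k+1}p_k\,,\qquad\sum_k\phi_k\le2\delta\,.
\end{equation}
The first condition says that $1/P_k\ge2p_k$.
\item There may be one further type, with share $\delta$. It is used in Subsection~\ref{subsec:convoy}.
\end{itemize}
The shares add up to at most $1-\delta$. Let $s_0$ be the length of a slot for small packets plus the length of a slot of the further type, if present.

The $n$-th slot of a type with period $P$ has the {\em nominal time} $(n+U)P$, for $n\ge1$. Here $U$ is uniform on $[0,1]$ and is drawn once for each type. Slots are executed one at a time, in the order of their nominal times. Each starts at its nominal time or at the end of its predecessor, whichever is later. In other words, the calendar is a single FIFO queue whose customers are the slots. If $Q(t)$ denotes its workload, then all slots with nominal times up to $t$ are finished by $t+Q(t)$, at every link.

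\begin{lemma}{\sc Lateness of the Calendar. }\label{lm:late}
For all $t\ge0$ and $w>0$,
\[
\P\bigl(Q(t)>s_0+2w\bigr)\le\frac2\delta\sum_{k:\,2^k>w}\phi_k\,.
\]
\end{lemma}

\pf We have $Q(t)=\sup_{v\ge0}\{I(v)-v\}$, where $I(v)$ is the total length of the slots with nominal times in $[t-v,t]$. A type contributes to $I(v)$ at most $v$ times its share, plus one slot length if it has a nominal time in the interval.

Class $k$ has a nominal time in $[t-2^{k+1}/\delta,t]$ with probability at most $2\phi_k/\delta$. Suppose that this occurs for no class with $2^k>w$. Then each such class that contributes to $I(v)$ satisfies $2^{k+1}<\delta v$, so the slot lengths of these classes add up to at most $\delta v$. The slot lengths of the remaining types add up to at most $s_0+2w$. Hence $I(v)\le(1-\delta)v+\delta v+s_0+2w$ for all $v$.
\epf

Let $b_i+R_i$ be the nominal time of the last slot used by packet $i$. If $R_i\le w$, the packet departs by $b_i+w+Q(b_i+w)$. The time $b_i+w$ is independent of the calendar, so Lemma~\ref{lm:late} gives, for $w\ge s_0$,
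\begin{equation}\label{eq:master}
\P(W_i>V_i+4w)\le\P(R_i>w)+\frac2\delta\sum_{k:\,2^k>w}\phi_k\,.
\end{equation}
The last term accounts for the blocking by long transmissions on all links of the route. It carries no factor of $N$.

\subsection{Multi-Node Delay Analysis}\label{subsec:train}

Next we divide the slots of each link among its flows. We use a theorem of Tijdeman \cite{Tijdeman}: given finitely many positive weights with sum one, the positive integers can be assigned to their owners so that, for every $n$, an owner of weight $\theta$ receives strictly between $\theta n-1$ and $\theta n+1$ of the first $n$. Give each flow the weight $\theta=g/(1-5\delta)$, and give any remaining weight to a dummy flow. Apply the theorem at each link, separately for small packets and for each class. The $u$-th slot of a given type that the flow owns then has an index strictly between $(u-1)/\theta$ and $(u+1)/\theta$.

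Fix a flow with at most $N$ links and a type with period $P$, and set $T=P/\theta\le P/g$. For $u\ge1$, {\em train $u$} consists of the $(u+2\ell-1)$-th slot owned by the flow on the $\ell$-th link of its route, for each $\ell$. The index of this slot lies strictly between $(u+2\ell-2)/\theta$ and $(u+2\ell)/\theta$. Thus the slots of a train follow each other in the order of the route, different trains use different slots on each link, and the nominal times of train $u$ lie in
\begin{equation}\label{eq:train}
\bigl(uT,\ (u+2N+1)T\bigr)\,.
\end{equation}
A packet with $b_i<uT$ has arrived in time for train $u$.

{\em Small packets.} Train $u$ takes, in order, all small packets with $(u-1)T\le b_i<uT$. The reference link serves all but the last of these within the interval. Their total size is therefore at most $gT+x_0=(1-4\delta)P_0$, and they fit into a slot. By Eq.~(\ref{eq:train}),
\begin{equation}\label{eq:Rsmall}
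R_i\le(2N+2)T\le4NP_0/g\,.
\end{equation}

{\em Packets of class $k$.} A train takes one packet. In order of arrival, each packet takes the first free train $u$ with $b_i<uT$. Let $n_k(m)$ be the number of class-$k$ packets among $i-m,\ldots,i-1$, and set
\begin{equation}\label{eq:Y}
Y_k=\max_{0\le m<i}\{n_k(m)-2p_km\}\,.
\end{equation}
This variable is independent of $X_i$, and $\P(Y_k>y)\le e^{-y}$ by Lemma~\ref{lm:tech}.2. Going back to the last packet of the class that got the first train for which it was eligible, we find that packet $i$ takes a train with
\[
u\le\max_{0\le m<i}\{b_{i-m}/T+1+n_k(m)\}\le b_i/T+1+Y_k\,.
\]
Here we have used Eq.~(\ref{eq:spacing}) and $1/(gT)\ge1/P_k\ge2p_k$. By Eq.~(\ref{eq:train}),
\begin{equation}\label{eq:Rclass}
R_i\le(Y_k+4N)P_k/g\,.
\end{equation}

If $8NP_k\le gw$, then $R_i>w$ requires $Y_k>gw/(2P_k)\ge gwp_k$. By Lemma~\ref{lm:tech}.3, we have $\sum_kp_ke^{-gwp_k}\le C_\alpha/(gw)$, where $C_\alpha$ depends only on $\alpha$. For $w\ge4NP_0/g$ it follows that
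\begin{equation}\label{eq:Rtail}
\P(\mbox{packet $i$ takes a train and }R_i>w)\le\sum_{k:\,8NP_k>gw}p_k+\frac{C_\alpha}{gw}\,,
\end{equation}
where the sum runs over the classes that the flow sends by train.

\begin{theorem}{\sc Linear Delay Bound. }\label{th:linear}
In every network as in Section~\ref{sec:model}, there is a causal scheduler such that each packet of each flow satisfies
\[
\P(W_i>V_i+w)\le C\Bigl(w^{-\beta}+\frac N{gw}\Bigr)\qquad(w>0)\,.
\]
Here $N$ and $g$ are the route length and reserved rate of the flow, and $C$ depends only on $\alpha$, $L$, and $\delta$.
\end{theorem}

\pf Take $\phi_k=2^{k+1}p_k$, which is a multiple of $2^{-k\beta}$, and choose $k_0$ so large that Eq.~(\ref{eq:shares}) holds. Send all packets by train. Let $w\ge4NP_0/g$, which exceeds $s_0$. The sum in Eq.~(\ref{eq:master}) is at most a multiple of $w^{-\beta}$. The sum in Eq.~(\ref{eq:Rtail}) is geometric, with terms $p_k<4N/(gw)$. This proves the bound for arguments of at least $16NP_0/g$. For smaller arguments it holds trivially once $C\ge16P_0$.
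\epf

Self-similarity enters only through $V_i$. Let $A(s,t)$ denote the arrivals of a flow in $[s,t)$. Following \cite{LBC}, the flow has an {\em htss envelope} with rate $r$, tail index $\alpha'$, and Hurst parameter $H\in(0,1)$ if
\[
\P\bigl(A(s,t)>r(t-s)+\sigma(t-s)^H\bigr)\le K\sigma^{-\alpha'}\qquad(s\le t,\ \sigma>0)\,.
\]
For $r<g$, Lemma~1 of \cite{LBC} bounds the backlog of the reference link by $\P(B(t)>\sigma)\le\tilde K\sigma^{-\beta'}$, where $\beta'=\alpha'(1-H)$ and $\tilde K$ depends only on the envelope and on $g$.

\begin{corollary}{\sc Self-Similar Traffic. }\label{cor:htss}
Use the scheduler of Theorem~\ref{th:linear}, and consider a flow with an htss envelope of rate $r<g$.
\begin{enumerate}
\item[(a)] The expected number of packets with $b_i\le t$ and $V_i>w$ is at most $(gt+1)\tilde K(gw)^{-\beta'}$.
\item[(b)] If the flow has only small packets, they are delivered in order. The age $W(t)$ of its oldest packet in the network at time $t$ (zero if there is none) satisfies, for all $w\ge4NP_0/g$,
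\[
\P\bigl(W(t)>6w\bigr)\le\tilde K(gw)^{-\beta'}+Cw^{-\beta}\,.
\]
\end{enumerate}
\end{corollary}

\pf (a) If $V_i>w$, then $B(s)>gw$ for $b_i-w\le s<b_i-w+1/g$. These intervals are disjoint by Eq.~(\ref{eq:spacing}), and lie in $[0,t+1/g]$. Integrate the backlog bound over this range.

(b) Trains preserve order. Let $s=t-6w$, which we may assume to be positive. If $B(s)\le gw$, each packet that arrived before $s$ has $b_i\le s+w$, and so $b_i+R_i\le s+2w$ by Eq.~(\ref{eq:Rsmall}). If also $Q(s+2w)\le3w$, all these packets depart before $t$. Now apply Lemma~\ref{lm:late}.
\epf

Part (b) uses the same notion of delay as \cite{LBC}. Beyond a latency linear in $N$, its bound does not depend on the route length at all. This should be compared with Theorem~\ref{th:wc}(b), where heavy-tailed cross traffic forces delays of order $N^{1/\beta}$ on unit-size packets.

\subsection{Convoys}\label{subsec:convoy}

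A train of class $k$ needs time of order $N2^k/\phi_k$. Since the shares must be summable, trains cannot move all classes at a constant fraction of their full speed. We overcome this by letting many classes use the same slot on different parts of a route.

Let $N$ and $x_1=2^{k_1}\le N$ be powers of two. We call the classes $k_0<k\le k_1$ {\em medium}. Let $\D$ be a set of flows with at most $N$ links each, which is {\em $\chi$-colorable}: it can be split into $\chi$ groups so that flows in the same group share no link. A single flow is $1$-colorable. In the network of \cite{LBC}, with a through flow and a separate cross flow at each link, the set of all flows is $2$-colorable.

The further slot type has length $\chi x_1$ and period $P_*=\chi x_1/\delta$. Each such slot is divided into one {\em round} of length $x_1$ for each group. During its rounds, a flow in $\D$ has its entire route to itself. We extend the route to $N$ links by adding fictitious ones. For each medium class, set
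\[
h_k=\frac{x_1}{2^k}\,,\qquad e_k=\frac{8N}{h_k}\,,\qquad\tau_k=e_kP_*=\frac{8\chi N2^k}\delta\,,\qquad M_k=\lceil2p_k\tau_k\rceil\,.
\]

Rounds $(u-1)e_k+1,\ldots,ue_k$ form the $u$-th {\em epoch} of class $k$. In each epoch the flow runs one {\em convoy} with $M_k$ seats, whether or not they are taken. In order of arrival, each packet of class $k$ takes a seat in the first convoy $u$ that has room and satisfies $b_i\le(u-1)\tau_k$. A convoy advances in steps of duration $2^k$. In step $s$, the packet in seat $m$ is transmitted on link $s-m+1$, if there is such a link. The convoy is finished after $N+M_k-1$ steps.

In each round, an unfinished convoy either {\em moves} by $h_k$ steps or stands still. If it has made $z$ steps so far, a move uses only links with numbers in its {\em region} $(z-M_k,z+h_k]$. We examine the unfinished convoys of the current epochs in increasing order of class. A convoy moves unless it is {\em blocked}, meaning that its region meets the region of a convoy of a lower class that moves in this round. Moving convoys thus use disjoint links.

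\begin{lemma}{\sc Convoys Finish in Time. }\label{lm:convoy}
Let $k_0$ exceed a constant that depends only on $\alpha,L,\delta$, and $\chi$. Then every convoy finishes within its epoch, and each packet of a flow in $\D$ satisfies
\[
\P(\mbox{packet $i$ is medium and }R_i>w)\lesssim(N/w)^\alpha\,.
\]
\end{lemma}

\pf The length $\Lambda_k=M_k+h_k$ of a region is nonincreasing in $k$. Since $\Lambda_k\le2p_k\tau_k+2h_k$, we have for large $k_0$
\[
\sum_{k\le k_1}\Lambda_k\le\frac{16\chi N}\delta\sum_k2^kp_k+\frac{2N}{x_0}\le N\,.
\]
In particular $M_k\le N$, so a convoy of class $k$ needs at most $2N/h_k=e_k/4$ moves.

Fix such a convoy. Suppose that a given convoy of class $j<k$ blocks it in $q\ge1$ rounds, and that the fixed convoy makes $\nu$ moves between the first and the last of these rounds. Whenever the two regions meet, the difference of the step counts lies in a fixed interval of length $\Lambda_j+\Lambda_k$. From the start of the first blocking round to the start of the last, this difference grows by at least $(q-1)h_j-\nu h_k$. Therefore,
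\[
q\le1+\frac{\Lambda_j+\Lambda_k+\nu h_k}{h_j}\le\frac{3\Lambda_j}{h_j}+2^{j-k}\nu\,.
\]
The epoch of the fixed convoy consists of $e_k/e_j$ disjoint epochs of class $j$, and the corresponding values of $\nu$ add up to at most $e_k/4$. Using $e_jh_j=8N$, the number of rounds in which it is blocked is at most
\[
\sum_{k_0<j<k}\Bigl(\frac{3\Lambda_j}{8N}+\frac{2^{j-k}}4\Bigr)e_k\le\frac58\,e_k\,.
\]
More than $e_k/4$ rounds remain, so the convoy finishes.

By the argument used for trains, a packet $i$ of class $k$ joins a convoy with
\[
u\le\max_{0\le m<i}\Bigl\{\frac{b_{i-m}}{\tau_k}+2+\frac{n_k(m)}{M_k}\Bigr\}\le\frac{b_i}{\tau_k}+2+Y_k\,,
\]
where we have used Eq.~(\ref{eq:spacing}) and $M_k\ge\max\{1,2p_k\tau_k\}$. The last slot of the epoch has a nominal time of at most $u\tau_k+P_*$. Hence $R_i\le(Y_k+3)\tau_k$, and the probability in the lemma is at most $\sum_kp_ke^{3-w/\tau_k}$. Since $p_k\asymp(N/w)^\alpha(w/\tau_k)^\alpha$, Lemma~\ref{lm:tech}.3 completes the proof.
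\epf

\subsection{The Achievable Delay Tails}

We call a nonincreasing function $f:(0,\infty)\to(0,1]$ {\em power-like} if it tends to zero and there are constants $0<c_1\le c_2<1$ such that
\[
f(2w)\ge c_1f(w)\ \mbox{ for all $w$}\,,\qquad f(2w)\le c_2f(w)\ \mbox{ whenever $f(w)<1$}\,.
\]
Finite sums and maxima of decreasing power laws, truncated at one, are examples. Their constants depend only on the exponents. For a power-like function, a constant factor in the argument changes the value by at most a constant factor, and $\sum_{2^k>w}f(2^k)\lesssim f(w)$ whenever $f(w)<1$. The function $f$ may depend on $N$. We consider the conditions
\begin{align}
f(x)&\ge\kappa x^{-\beta}&&(x\ge1)\,,\label{eq:C1}\\
f\bigl(Nx/f(x)\bigr)&\ge\kappa x^{-\alpha}&&(x\ge1)\,,\label{eq:C2}
\end{align}
where $\kappa>0$. From now on, hidden constants may also depend on $c_1,c_2,\kappa$, and $\chi$.

\begin{theorem}{\sc Prescribed Delay Tails in a Network. }\label{th:network}
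Let $f$ be power-like and satisfy Eqs.~(\ref{eq:C1}) and~(\ref{eq:C2}). In a network as in Section~\ref{sec:model}, let $\D$ be a $\chi$-colorable set of flows with at most $N$ links each. Then there is a causal scheduler such that, for all $i$ and $w>0$,
\[
\P(W_i>V_i+w)\lesssim
\begin{cases}
f(w)&\mbox{for flows in $\D$,}\\
f(w)\log^{2\alpha}(e+w/N)&\mbox{for all other flows with at most $N$ links.}
\end{cases}
\]
\end{theorem}

\pf Rounding $N$ up to a power of two changes $\kappa$ by a bounded factor. Let $x_1=2^{k_1}$ be the largest power of two with $x_1\le N^\beta$. We choose
\begin{equation}\label{eq:psi}
\phi_k=2^{k+1}p_k+\psi_k\,,\qquad
\psi_k=\begin{cases}
k^{-2}\,,&k\le k_1\,,\\
\min\bigl\{f(2^k),\ \frac\delta2(k-k_1)^{-2}\bigr\}\,,&k>k_1\,.
\end{cases}
\end{equation}
The $\psi_k$ with $k>k_1$ add up to less than $\delta$. We can therefore fix $k_0$, independently of $N$ and $f$, so that Eq.~(\ref{eq:shares}) and Lemma~\ref{lm:convoy} hold. Medium packets of flows in $\D$ travel in convoys, and all other packets travel by train.

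Since $f\le1$, Eq.~(\ref{eq:C2}) gives $f(Nx)\ge\kappa x^{-\alpha}$ for $x\ge1$, that is,
\begin{equation}\label{eq:own}
f(w)\ge\kappa\min\{1,(N/w)^\alpha\}\,.
\end{equation}
The claim is thus trivial if $w\lesssim N$, and also if $f(w)=1$. We may assume that $f(w)<1$ and $w\ge\max\{4NP_0/g,s_0\}\ge x_1$. It suffices to bound the right-hand side of Eq.~(\ref{eq:master}).

The lateness term is at most a multiple of $w^{-\beta}+\sum_{2^k>w}f(2^k)\lesssim f(w)$, by Eq.~(\ref{eq:C1}). The last term in Eq.~(\ref{eq:Rtail}) is of order $1/w\le w^{-\beta}\lesssim f(w)$.

Consider a class $k>k_1$ in the sum in Eq.~(\ref{eq:Rtail}), and let $x=2^k$. Since $N<(2x_1)^{1/\beta}$, we have $N(k-k_1)^2\lesssim x^{1/\beta}$. With $1+1/\beta=\alpha/\beta$, this gives
\[
w\lesssim NP_k\le Nx/\psi_k\lesssim\max\bigl\{Nx/f(x),\ x^{\alpha/\beta}\bigr\}\,.
\]
By Eqs.~(\ref{eq:C2}) and~(\ref{eq:C1}), the value of $f$ at either term of the maximum is at least $\kappa x^{-\alpha}$. Hence $p_k\lesssim f(w)$. Since the $p_k$ decrease geometrically, all such classes together contribute at most a multiple of $f(w)$.

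It remains to treat the medium classes. For a flow in $\D$, they contribute at most a multiple of $(N/w)^\alpha$ by Lemma~\ref{lm:convoy}. For another flow, a medium class appears in Eq.~(\ref{eq:Rtail}) only if $k^22^k\gtrsim w/N$. This forces $2^k\gtrsim(w/N)\log^{-2}(e+w/N)$, so the contribution is at most a multiple of $(N/w)^\alpha\log^{2\alpha}(e+w/N)$. In both cases, Eq.~(\ref{eq:own}) completes the proof.
\epf

We can now state the main result.

\begin{theorem}{\sc Characterization of Achievable Tails. }\label{th:main}
Consider a Pareto source on a route of $N$ links in a network as in Section~\ref{sec:model}, and let $f$ be power-like.
\begin{enumerate}
\item[(a)] If Eqs.~(\ref{eq:C1}) and~(\ref{eq:C2}) hold with some $\kappa>0$, then a causal scheduler achieves $\P(W_i>w)\le Cf(w)$ for all $i$ and $w$.
\item[(b)] If any scheduler achieves $F(w)\le Cf(w)$ for all $w$, then Eqs.~(\ref{eq:C1}) and~(\ref{eq:C2}) hold with some $\kappa>0$.
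\end{enumerate}
In each part, the constant in the conclusion depends only on the constant in the hypothesis and on $\alpha,L,\delta,\lambda,g,c_1,c_2$.
\end{theorem}

\pf Part (a) follows from Theorem~\ref{th:network}, with $\D$ consisting of the given flow, together with Eqs.~(\ref{eq:cohen}) and~(\ref{eq:C1}).

In part (b) the scheduler is proper, so Eq.~(\ref{eq:ideal}) implies Eq.~(\ref{eq:C1}). Let $x\ge1/\lambda$ and $p=(2x)^{-\alpha}$. Since $f$ tends to zero and $Cf(w)\ge F(w)=1$ for $w<1$, there is a $d\ge1$ with
\[
Cf(d)\le p/2<Cf(d/2)\,.
\]
Then $f(d)\asymp p$. By Eq.~(\ref{eq:C1}), we have $d\gtrsim p^{-1/\beta}\ge1/p$, and so $1+dp\lesssim dp$. Theorem~\ref{th:lower} now gives
\[
f(x)\gtrsim\frac{Nx^{-\beta}}{dp}\asymp\frac{Nx}d\,.
\]
Thus $Nx/f(x)\lesssim d$, and $f(Nx/f(x))\gtrsim f(d)\gtrsim x^{-\alpha}$. The range $1\le x<1/\lambda$ follows because $f(Nx/f(x))$ is nonincreasing in $x$.
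\epf

Eq.~(\ref{eq:C2}) can be read as follows. To keep the delay tail below $f(x)$, packets of size $x$ may occupy the route for only a fraction $f(x)$ of the time. Such a packet then needs time $Nx/f(x)$ to get across. The tail at that delay must leave room for these packets, which have frequency $x^{-\alpha}$.

\section{Scaling of Delay Bounds}\label{sec:scaling}

In this section we consider a Pareto source on a route of $N$ links.

\medskip\noindent{\bf One violation probability. }
If the scheduler may be tuned to $\eps$, then both bounds in Eq.~(\ref{eq:ideal}) can be matched.

\begin{corollary}{\sc Optimal Quantiles. }\label{cor:quantile}
For $0<\eps\le1/2$, the infimum of $w_{net}(\eps)$ over all proper schedulers is of order $N\eps^{-1/\alpha}+\eps^{-1/\beta}$. This order is attained by a causal scheduler.
\end{corollary}

\pf The lower bound follows from Eq.~(\ref{eq:ideal}). For the upper bound, let $M\ge N$ and $\eta=\beta(1-\beta)$, and set
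\[
f(w)=\begin{cases}
\min\{1,(M/w)^\alpha\}\,,&w\le M^\alpha\,,\\
M^{-\alpha\beta}(M^\alpha/w)^\eta\,,&w>M^\alpha\,.
\end{cases}
\]
This function is power-like with $c_1=2^{-\alpha}$ and $c_2=2^{-\eta}$, and satisfies Eq.~(\ref{eq:C1}) with $\kappa=1$. For $x\le M$ we have $f(Nx/f(x))\ge f(Mx)\ge x^{-\alpha}$. For $x>M$ we have $Nx/f(x)\le M^\alpha x^\alpha$, and so
\[
f\bigl(Nx/f(x)\bigr)\ge M^{-\alpha\beta}x^{-\alpha\eta}\ge x^{-\alpha}\,.
\]
By Theorem~\ref{th:main}, we can achieve $F\le Cf$ with a constant $C\ge1$ that does not depend on $M$. Take $M=\max\{N,(C/\eps)^{1/(\alpha\beta)}\}$ and $w=M(C/\eps)^{1/\alpha}$. Then $M\le w\le M^\alpha$ and $Cf(w)=\eps$. Moreover, $w=\max\{N(C/\eps)^{1/\alpha},(C/\eps)^{1/\beta}\}$.
\epf

\noindent{\bf All violation probabilities at once. }
Suppose that we insist on the single-node tail $w^{-\beta}$ at large delays, and ask how fast the tail can fall at moderate ones. For $\beta<\gamma\le\alpha$, let
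\[
f_\gamma(w)=\min\Bigl\{1,\ \max\bigl\{(N/w)^\gamma,\ w^{-\beta}\bigr\}\Bigr\}\,.
\]
A scheduler attains the order in Corollary~\ref{cor:quantile} for all $\eps$ simultaneously if and only if $F\lesssim f_\alpha$.

\begin{corollary}{\sc A Threshold for the Tail Index. }\label{cor:threshold}
The bound $F\lesssim f_\gamma$ is achievable for every $N$, with a constant independent of $N$, if and only if $\gamma(\alpha\beta-1)\le\beta^2$. In particular, $F\lesssim f_\alpha$ is achievable in this sense if and only if $\alpha(\alpha-1)^2\le1$.
\end{corollary}

\pf By Theorem~\ref{th:main}, we need to examine only Eq.~(\ref{eq:C2}). For $x\le N$ it holds because $f_\gamma(Nx)\ge x^{-\gamma}$. For $x\ge N$, set $y=Nx/f_\gamma(x)$. Since $f_\gamma(y)\ge y^{-\beta}$, it is sufficient that $yx^{-\alpha/\beta}\le1$.

The two power laws in $f_\gamma$ cross at $x_*=N^{\gamma/(\gamma-\beta)}$. The expression $yx^{-\alpha/\beta}$ is at most one at $x=N$, since $\alpha/\beta>2$. It is monotone on $[N,x_*]$ and decreasing beyond $x_*$. At $x_*$ it equals $N^\zeta$, where
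\[
\zeta=1-\frac{\gamma(1-\beta^2)}{\beta(\gamma-\beta)}=\frac{\gamma(\alpha\beta-1)-\beta^2}{\beta(\gamma-\beta)}\,.
\]
If $\zeta\le0$, Eq.~(\ref{eq:C2}) holds with $\kappa=1$. If $\zeta>0$, take $x=x_*$. Then $y\ge x_*$, so $f_\gamma(y)=y^{-\beta}=N^{-\zeta\beta}x^{-\alpha}$, and no $\kappa$ works for all $N$. Finally, for $\gamma=\alpha$ the numerator of $\zeta$ equals $\alpha\beta^2-1$.
\epf

\noindent{\bf The cost for large packets. }
The proof of Theorem~\ref{th:lower} uses only that half of the packets larger than $2x$ are delivered within time $d$. If $F(x)\le Cx^{-\beta}$ and $N$ is large compared with $C$, this forces $d\gtrsim Nx^\alpha$. A far tail that does not grow with $N$ therefore requires storing large packets for a long time. We do not claim a stochastically bounded backlog for schedulers with such a tail.

The backlog seen by arrivals is stochastically bounded, however, whenever $\sum_kp_kP_k<\infty$. In that case the bounds on $R_i$ show that these variables are stochastically dominated by one integrable variable. For large $m$, with probability close to one uniformly in $j$, we then have $R_{j-l}\le l/2$ for all $l\ge m$. By Eq.~(\ref{eq:spacing}), the last slots of these packets have nominal times of at most $b_j-m/2$. By Lemma~\ref{lm:late} and Eq.~(\ref{eq:cohen}), they have all departed by time $a_j$, again with probability close to one. The scheduler in Corollary~\ref{cor:quantile} satisfies the summability condition, by Eq.~(\ref{eq:psi}) and $\eta<\beta$.

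\medskip\noindent{\bf Comparison with earlier bounds. }
For a path without cross traffic and small $\eps$, the bounds on $w_{net}(\eps)$ are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Upper bound of \cite{LBC}, for fixed $\eps$ & $O\bigl(N^{(\alpha+1)/\beta}(\log N)^{1/\beta}\bigr)$\\
Any workconserving or order-preserving scheduler (Theorem~\ref{th:wc}) & $\Omega\bigl(N^{\alpha/\beta}\eps^{-1/\beta}\bigr)$\\
One calendar for all $N$ and $\eps$ (Theorem~\ref{th:linear}) & $O\bigl(N\eps^{-1}+\eps^{-1/\beta}\bigr)$\\
Best proper scheduler (Corollary~\ref{cor:quantile}) & $\Theta\bigl(N\eps^{-1/\alpha}+\eps^{-1/\beta}\bigr)$\\
\hline
\end{tabular}
\end{center}

\medskip\noindent{\bf Example: }
The Pareto source in \cite{LBC} has $\alpha=1.6$. Workconserving schedulers need delays of at least order $N^{8/3}\eps^{-5/3}$, while the optimum is of order $N\eps^{-5/8}+\eps^{-5/3}$. Since $\alpha(\alpha-1)^2=0.576$, one scheduler attains the optimum for all $\eps$. For $\alpha=1.9$ this is impossible, and the largest exponent permitted by Corollary~\ref{cor:threshold} is $\gamma=81/71$.

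\section{Conclusions}\label{sec:conclusion}

For a Pareto source, the superlinear growth of delays on long paths can be removed by non-preemptive scheduling. On a path without cross traffic, this requires both idling and reordering. Once they are allowed, two inequalities determine, up to constants, which power-like delay tails are achievable. They give the optimal quantiles for every $\alpha\in(1,2)$, and they show that for $\alpha(\alpha-1)^2>1$ a designer must choose between moderate and very small violation probabilities. We have not determined the dependence of the optimal delay on the load. It also remains open whether the logarithmic factor in Theorem~\ref{th:network} can be removed for all flows at once in an arbitrary topology.

\appendix[Technical Lemmas]

We collect three elementary estimates.

\begin{lemma}\label{lm:tech}
\begin{enumerate}
\item[]
\item {\em (Second moment.)} Let $0\le Z_u'\le Z_u$, where each $Z_u$ is binomial or Poisson with mean at most $\mu$. If $\liminf_n\frac1n\sum_{u\le n}E[Z_u']\ge c\mu$ for some $c>0$, then
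\[
\liminf_{n\to\infty}\frac1n\sum_{u\le n}\P(Z_u'>0)\ge\frac{c^2\mu}{1+\mu}\,.
\]
\item {\em (Queue of one class.)} The variable in Eq.~(\ref{eq:Y}) satisfies $\P(Y_k>y)\le e^{-y}$ for all $y$.
\item {\em (Geometric sums.)} Let $a>0$, and let $(z_k)$ be a positive geometric sequence with ratio $q\ne1$. Then $\sum_kz_k^ae^{-z_k}$ is bounded by a constant that depends only on $a$ and $q$.
\end{enumerate}
\end{lemma}

\pf 1) We have $E[Z_u^2]\le\mu(1+\mu)$. Choose $u$ uniformly from $1,\ldots,n$ and apply the Cauchy--Schwarz inequality in the form $E[Z_u']^2\le E[Z_u^2]\,\P(Z_u'>0)$.

2) The increments of $n_k(m)$ are i.i.d.\ indicators with mean at most $p_k$. Since $1+(e-1)p_k\le e^{2p_k}$, the sequence $\exp(n_k(m)-2p_km)$ is a nonnegative supermartingale that starts at one. The claim is its maximal inequality.

3) Each term is at most a constant multiple of $\min\{z_k^a,1/z_k\}$. Sum separately over $z_k\le1$ and $z_k>1$.
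\epf

\end{document}
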